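\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{A complete list of forbidden subhypergraphs for unimodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caoduro, Neuwohner, and Paat determined the obstructions to total unimodularity for hypergraphs whose hyperedges of size at least four form a laminar family.
We remove the laminarity assumption.
An arbitrary hypergraph, with or without signs, is unimodular exactly when it contains no odd cycle and no member of one explicit family, whose members we call vines.
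The result rests on a closed formula for all almost totally unimodular matrices: the inverse of such a matrix of order $n$ can be read off, entry by entry, from a word of length $2n$ over eight letters.
The proof combines Truemper's reduction theorem for almost regular matroids with vital linkages.
We deduce that every almost totally unimodular matrix is a network matrix with one extra row, and that it has at least two rows and two columns with exactly two nonzero entries.
\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix is \emph{totally unimodular (TU)} if all of its minors lie in $\{0,\pm1\}$.
For the incidence matrix of a graph, odd cycles are the only obstruction to this property.
In this paper we determine the obstructions for incidence matrices of arbitrary hypergraphs.

The \emph{incidence matrix} of a hypergraph has a row for each vertex and a column for each hyperedge, and the hypergraph is \emph{unimodular} if this matrix is TU.
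A hypergraph $G$ \emph{contains} $H$ (as a partial subhypergraph) if, up to permutations, the incidence matrix of $H$ is a submatrix of that of $G$.
We call a hyperedge \emph{large} if it has at least four vertices.

Berge~\cite[\S5.3]{Berge} showed that odd cycles remain the only obstruction when no hyperedge is large.
The strongest extension we know of concerns \emph{laminar} hypergraphs, in which any two large hyperedges are nested or disjoint.
It involves two more structures.
A \emph{tree house} consists of three odd paths that start at a common vertex and are otherwise disjoint, together with the hyperedge formed by their four ends.
An \emph{avocado} consists of an even path with ends $v,v'$, a further vertex $t$, and hyperedges $s$ and $s\cup\{v,v'\}$, where $s$ is formed by $t$ and at least three inner vertices that cut the path into odd subpaths.

\begin{theorem}[Caoduro, Neuwohner, and Paat~\cite{CNP}]\label{thm:CNP}
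The minimal non-unimodular laminar hypergraphs are the odd cycles, the tree houses, and the avocados.
\end{theorem}

Without laminarity, the problem amounts to listing all \emph{almost TU} matrices, that is, all $\{0,\pm1\}$-matrices that are not TU although each proper submatrix is.
Truemper~\cite{TruemperVII} gave a recursive construction of these matrices, and in view of its complexity a complete list is regarded as unlikely in~\cite{CNP}.
We show that a single family suffices.
Its members are indexed by words over $\Z_8=\{0,\dots,7\}$.

\begin{definition}\label{def:scaffold}
The \textbf{scaffold} of a word $w$ over $\Z_8$ is the following graph.
Start with four vertices $a_0,a_2,a_4,a_6$, called \textbf{feet}, and regard $a_i$ as the current top of \textbf{pole} $i$.
Read $w$ from left to right.
\begin{itemize}
\item For an even letter $i$, join the top of pole $i$ by a \textbf{pole edge} to a new vertex, which becomes the top of that pole.
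\item For an odd letter $j$, join the tops of poles $j-1$ and $j+1$ by a \textbf{rung}.
\end{itemize}
Finally, identify the tops of poles $0$ and $4$, and identify the tops of poles $2$ and $6$.
The word is \textbf{admissible} if there are at least two rungs, the rungs form a spanning forest with exactly two components, and one component contains $a_i$ for exactly one index $i$.
\end{definition}

\begin{definition}\label{def:vine}
For an admissible word $w$, the hypergraph $H(w)$ has the rungs as its vertices and one hyperedge $h_{xy}$ for each pole edge $xy$.
\begin{itemize}
\item[(V1)] If $x$ and $y$ lie in the same component of the forest, then $h_{xy}$ is the set of rungs on the $x$-$y$-path.
\item[(V2)] Otherwise, $h_{xy}$ is the unique set of rungs whose set of odd-degree vertices is $\{x\}\triangle\{y\}\triangle\{a_0\}\triangle\{a_2\}\triangle\{a_4\}\triangle\{a_6\}$.
\end{itemize}
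A \textbf{vine} is a hypergraph that has a large hyperedge and is isomorphic to some $H(w)$.
\end{definition}

For example, the word $1(21)^{n-1}4$ gives the cycle of length $n$, the word $13012146$ gives the smallest tree house (see Figure~\ref{fig:example}), and $130121012146$ gives the smallest avocado.
Our main result is the following.

\begin{theorem}\label{thm:main}
A hypergraph is unimodular if and only if it contains neither an odd cycle nor a vine.
The minimal non-unimodular hypergraphs are the odd cycles and the vines that contain no odd cycle.
\end{theorem}

The same list works in the presence of signs.
A \emph{mixed hypergraph} is given by a $\{0,\pm1\}$-valued incidence matrix, and its \emph{underlying hypergraph} is obtained by forgetting the signs.
A \emph{mixed odd cycle} is a mixed hypergraph whose underlying hypergraph is a cycle, possibly of length two, and whose matrix entries sum to $2$ modulo $4$.

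\begin{theorem}\label{thm:mixed}
A mixed hypergraph is unimodular if and only if it contains no mixed odd cycle and its underlying hypergraph contains no vine.
\end{theorem}

Both theorems follow from a formula for almost TU matrices.
Given a word $w=w_1\cdots w_\ell$, let $W(w)$ have a row for each position $e$ with $w_e$ even, a column for each position $v$ with $w_v$ odd, and entries
\begin{equation}\label{eq:W}
W(w)_{e,v}=\begin{cases}-1&\text{if $v<e$ and $w_v\equiv w_e\pm1\pmod 8$,}\\ \phantom{-}1&\text{otherwise.}\end{cases}
\end{equation}
We identify the rows with the pole edges and the columns with the rungs.
Two matrices are \emph{equivalent} if they differ by permuting and negating rows and columns.

\begin{theorem}\label{thm:matrix}
For every admissible word $w$, the matrix $A(w):=2W(w)^{-1}$ exists, is almost TU, and has underlying hypergraph $H(w)$.
Conversely, every almost TU matrix is equivalent to $A(w)$ for some admissible word $w$.
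\end{theorem}

\begin{figure}[ht]
\centering\small
\begin{tikzpicture}[baseline=16pt,dot/.style={circle,fill,inner sep=1.3pt}]
\node[dot,label=above:$a_0$] (a0) at (0,1.3){};
\node[dot] (x) at (1.3,1.3){};
\node[dot,label=above:$a_4$] (a4) at (2.6,1.3){};
\node[dot,label=below:$a_2$] (a2) at (0,0){};
\node[dot] (y) at (1.3,0){};
\node[dot,label=below:$a_6$] (a6) at (2.6,0){};
\draw[dashed] (a0)--(x)--(a4) (a2)--(y)--(a6);
\draw[thick] (a0)--(a2)--(a4) (a2)--(x)--(y);
\end{tikzpicture}
\quad
$W=\left[\begin{array}{rrrr}-1&1&1&1\\-1&-1&-1&1\\1&-1&1&1\\1&1&1&1\end{array}\right]$
\quad
$A=\left[\begin{array}{rrrr}-1&0&0&1\\0&0&-1&1\\1&-1&1&-1\\0&1&0&1\end{array}\right]$
\caption{The scaffold of $w=13012146$, with dashed pole edges and solid rungs, and the matrices $W(w)$ and $A(w)$. The hypergraph $H(w)$ is a tree house.}\label{fig:example}
\end{figure}

The rest of this introduction relates these theorems to earlier work and states some consequences.
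Sections~\ref{sec:prelim} and~\ref{sec:scaffolds} contain preliminaries and the basic properties of scaffolds.
Theorem~\ref{thm:matrix} is proved in Sections~\ref{sec:proof}--\ref{sec:reduction}, and Theorems~\ref{thm:main} and~\ref{thm:mixed} in Section~\ref{sec:hypergraphs}.
Section~\ref{sec:consequences} proves the consequences, and Section~\ref{sec:future} lists open questions.

\subsection{One and two laminar families}

Caoduro, Neuwohner, and Paat~\cite{CNP} ask for the obstructions in two further classes: mixed laminar hypergraphs, and graphs with two added laminar families of hyperedges.
By Theorems~\ref{thm:main} and~\ref{thm:mixed}, in each case they are the (mixed) odd cycles and the vines in the class.
The two classes behave quite differently.
In the first, Theorem~\ref{thm:CNP} lets us name the vines that occur.

\begin{proposition}\label{prop:laminar}
A laminar hypergraph is a vine if and only if it becomes a tree house or an avocado after some (possibly none) of its hyperedges of size two are subdivided once.
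\end{proposition}

Thus a laminar obstruction has at most two large hyperedges.
In the second class there is no such bound, even if each family is disjoint and no hyperedge has more than four vertices.

\begin{proposition}\label{prop:two}
For every $k\ge1$ there is a minimal non-unimodular hypergraph that consists of a graph and two families of $k$ pairwise disjoint hyperedges of size four.
\end{proposition}

\subsection{Earlier work on almost TU matrices}

Camion~\cite{Camion} established the basic arithmetic properties of almost TU matrices.
Truemper linked these matrices to complement totally unimodular matrices~\cite{Truemper80} and to almost regular matroids.
He proved that all almost regular matroids arise from two starting matroids by series extensions, parallel extensions, and exchanges of triangles and triads~\cite{TruemperVI}, and he derived his construction of almost TU matrices from this~\cite{TruemperVII}; see also~\cite[Chapter~12]{TruemperBook}.
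That construction passes through rectangular matrices, and the exchanges available at each step depend on the outcome of the previous steps.

Our proof that the list is complete depends on Truemper's theorem, which we state as Theorem~\ref{thm:truemper} and do not reprove.
Our contribution is a closed description of the almost TU matrices that his operations produce.
For this we use vital linkages of order two.
Mayhew, Whittle, and van Zwam~\cite{MWZ} determined the structure of these linkages and pointed out their relevance to almost regular matroids.
Scaffolds are an encoding of the graphs in their theorem, and the proof of Lemma~\ref{lem:vital} is their argument.

Among recent results, Grappe and Nicolas-Thouvenin~\cite{GN} treat the incidence matrix of a directed graph with one added row or column.
Choi and Vall\'ee~\cite{CV} classify the matrices that stay almost TU under all complement operations.
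Pisanu~\cite{Pisanu} describes the minimal obstructions to total equimodularity in terms of almost TU matrices.

\subsection{Consequences for almost TU matrices}

Theorem~\ref{thm:matrix} turns questions about almost TU matrices into questions about a forest with four marked vertices.
We illustrate this as follows.

\begin{corollary}\label{cor:structure}
Let $A$ be an almost TU matrix of order $n$.
\begin{itemize}
\item[(i)] Deleting a suitable row of $A$ leaves a network matrix, and deleting a suitable column leaves the transpose of a network matrix.
\item[(ii)] At least two rows and at least two columns of $A$ have exactly two nonzero entries.
\item[(iii)] Up to equivalence, there are at most $64^n$ possibilities for $A$.
\end{itemize}
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

We write $\one$ and $J$ for all-ones vectors and matrices, and $\chi_x$ for the unit vector indexed by $x$.
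For a vector $y$ and an index set $X$, we put $y(X)=\sum_{x\in X}y_x$.
Matroid terminology follows~\cite{Oxley}.
A \emph{cycle} of a binary matroid is a disjoint union of circuits.

A \emph{hole} is a $\{0,\pm1\}$-matrix whose underlying hypergraph is a cycle of length at least two.
It is \emph{unbalanced} if it is the matrix of a mixed odd cycle.
A hole has determinant $\pm2$ if it is unbalanced and $0$ otherwise, and unbalanced holes of the same order are equivalent.
We use two classical facts.

\begin{theorem}[Camion~\cite{Camion}; see also~\cite{CCV}]\label{thm:camion}\leavevmode
\begin{itemize}
\item[(i)] An almost TU matrix is square, has determinant $\pm2$, and all entries of its inverse are $\pm\frac12$.
\item[(ii)] If two $\{0,\pm1\}$-matrices have the same support and neither has an unbalanced hole as a submatrix, then they differ by negating rows and columns.
\end{itemize}
\end{theorem}

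A \emph{sign matrix} is a nonempty matrix with entries $\pm1$.
Borrowing a term from~\cite{CGV}, we call it \emph{thin} if, for each $k\ge1$, all of its minors of order $k$ lie in $\{0,\pm2^{k-1}\}$.
The next lemma is known; see~\cite{Truemper80,CGV}.

\begin{lemma}\label{lem:thin}
A matrix $A$ of order $n\ge2$ is almost TU if and only if $A=2W^{-1}$ for a nonsingular thin matrix $W$.
In this case, each row and column of $A$ has a positive even number of nonzero entries.
\end{lemma}
\begin{proof}
Under either condition, $W=2A^{-1}$ is a sign matrix and $|\det A|=2$.
By Jacobi's identity, each minor of $W$ of order $k\ge1$ is $\pm2^{k-1}$ times the complementary minor of $A$, which has order $n-k$.
This gives the equivalence.
For the last statement, reduce $WA=AW=2I$ modulo $2$.
\end{proof}

\section{Scaffolds}\label{sec:scaffolds}

We first describe scaffolds without reference to a word.
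We then use this description to compute the minors and the inverse of $W(w)$.

\subsection{Scaffolds as vital linkages}

A \emph{ladder} is a graph formed by an $a_0$-$a_4$-path $P$, an $a_2$-$a_6$-path $Q$ that is vertex-disjoint from $P$, and further edges, called rungs, each of which joins $P$ to $Q$.
Parallel rungs are allowed, and $P$ or $Q$ may be a single vertex.
We again call the vertices $a_i$ feet.
A \emph{linkage} is a vertex-disjoint pair of an $a_0$-$a_4$-path and an $a_2$-$a_6$-path.
The ladder is \emph{vital} if $(P,Q)$ is its only linkage.
Every scaffold is a ladder, with $P$ formed by poles $0$ and $4$, and $Q$ by poles $2$ and $6$.

\begin{lemma}[cf.~\cite{MWZ}]\label{lem:vital}
A ladder is vital if and only if it is the scaffold of a word.
\end{lemma}
\begin{proof}
Consider two reductions: (a) delete a rung that joins two feet; (b) delete a foot whose only incident edge lies on $P$ or $Q$, and let its neighbor be the new foot.
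Neither changes the number of linkages.
Removing the first letter of a word applies (a) or (b) to its scaffold, and undoing (a) or (b) on a scaffold amounts to prefixing a letter.
Hence the scaffolds are the ladders that can be reduced to the ladder without edges.
In particular, they are vital.

For the converse, it suffices to show that every vital ladder with an edge admits a reduction.
If $P$ and $Q$ are both single vertices, then (a) applies.
If exactly one of them is, then (a) or (b) applies at either end of the other.
Otherwise, if no reduction applies, each foot is joined by a rung to an inner vertex of the other path.
We can then connect $a_0$ to $a_4$ through the interior of $Q$, and $a_2$ to $a_6$ through the interior of $P$.
This is a second linkage, a contradiction.
\end{proof}

For a ladder $L$, let $S(L)$ be the matrix with a row for each edge $e$ of $P$ or $Q$ and a column for each rung $v$.
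Traverse $P$ from $a_0$ and $Q$ from $a_2$, and set $S(L)_{e,v}=1$ if $e$ comes before the end of $v$ on the path containing $e$, and $S(L)_{e,v}=-1$ otherwise.
If $L$ is the scaffold of $w$, then comparison with~\eqref{eq:W} shows that
\begin{equation}\label{eq:S}
\text{$S(L)$ is obtained from $W(w)$ by negating the rows of poles $4$ and $6$.}
\end{equation}

\subsection{The minors and the inverse of $W(w)$}

Fix a word $w$, and let $U$ be the vertex set of its scaffold.
For a rung $v=pq$ with $p$ on $P$ and $q$ on $Q$, put $\partial v=\chi_p-\chi_q$.
For a pole edge $e$ with lower end $x$ and upper end $y$, put $\partial e=\chi_y-\chi_x$ on poles $0$ and $4$, and $\partial e=\chi_x-\chi_y$ on poles $2$ and $6$.
Let $\tau=\chi_{a_0}+\chi_{a_4}-\chi_{a_2}-\chi_{a_6}$.
The sum of $W(w)_{e,v}\,\partial e$ over the edges of $P$ telescopes to $2\chi_p-\chi_{a_0}-\chi_{a_4}$, and the sum over $Q$ telescopes to $-2\chi_q+\chi_{a_2}+\chi_{a_6}$.
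Therefore
\begin{equation}\label{eq:key}
2\,\partial v=\tau+\sum_e W(w)_{e,v}\,\partial e\qquad\text{for every rung $v$.}
\end{equation}

\begin{lemma}\label{lem:det}
Let $w$ have $n$ even and $n$ odd letters, where $n\ge2$.
Then $|\det W(w)|=2^{n-1}$ if $w$ is admissible, and $\det W(w)=0$ otherwise.
\end{lemma}
\begin{proof}
We have $|U|=n+2$.
We take determinants of $n+1$ vectors with respect to a basis of the lattice $R=\{y\in\Z^U:y(U)=0\}$.
The pole edges and any one rung form a spanning tree, so their vectors form a basis of $R$.
By~\eqref{eq:key}, the vectors $\partial e$ of the pole edges together with $\tau$ have determinant $\pm2$.
Applying~\eqref{eq:key} again, the vectors $\partial v$ of the rungs together with $\tau$ have determinant
\[
d=\pm2^{1-n}\det W(w).
\]

If the rungs contain a cycle, then $d=0$.
Otherwise they form a spanning forest with two components.
Let $K$ be the vertex set of one component.
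The vectors $\partial v$ form a basis of the kernel of the surjection $R\to\Z$, $y\mapsto y(K)$, so $|d|=|\tau(K)|\le2$.
If $|\tau(K)|=2$, then $a_0,a_4$ lie in one component and $a_2,a_6$ in the other.
This gives a linkage without pole edges, contrary to Lemma~\ref{lem:vital}.
Finally, $|\tau(K)|=1$ exactly when $a_i\in K$ for an odd number of indices $i$, that is, when $w$ is admissible.
\end{proof}

\begin{lemma}\label{lem:inverse}
If $w$ is admissible, then $A(w)$ exists, is almost TU, and has underlying hypergraph $H(w)$.
\end{lemma}
\begin{proof}
There are $|U|-2$ rungs and $|U|-2$ pole edges, so $W(w)$ is square.
Each square submatrix of $W(w)$ equals $W(w')$ for a subsequence $w'$ of $w$.
By Lemma~\ref{lem:det}, $W(w)$ is thin and nonsingular, so $A=A(w)$ is almost TU by Lemma~\ref{lem:thin}.

Let $f$ be a pole edge.
Multiplying~\eqref{eq:key} by $A_{v,f}/2$ and summing over $v$ gives
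\begin{equation}\label{eq:flow}
\sum_v A_{v,f}\,\partial v=\partial f+c_f\,\tau
\end{equation}
for some number $c_f$.
Summing the coordinates over a component $K$ of the forest yields $0=\partial f(K)+c_f\tau(K)$, where $\tau(K)=\pm1$.
Hence $c_f=0$ if the ends of $f$ lie in the same component, and $c_f=\pm1$ otherwise.
Modulo $2$, equation~\eqref{eq:flow} now says that the support of column $f$ is the set in (V1) or (V2), respectively.
\end{proof}

\section{A proof of Theorem~\ref{thm:matrix}}\label{sec:proof}

Lemma~\ref{lem:inverse} is the first half of the theorem.
This section proves the second half, assuming three lemmas whose proofs occupy Sections~\ref{sec:words}--\ref{sec:reduction}.

Call a sign matrix a \emph{word matrix} if it is equivalent to $W(w)$ for some word $w$, admissible or not.
Given an almost TU matrix $A$, we want to show that $2A^{-1}$ is a word matrix.
We simplify $2A^{-1}$ by the following operations, which also apply to rectangular matrices.

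\begin{definition}\label{def:moves}
A \textbf{move} on a sign matrix is one of the following operations or its transpose, preceded and followed by any equivalence.
\begin{itemize}
\item[(M1)] Delete one of two equal columns.
\item[(M2)] For a nonempty block $B$, a column $b$, and a row $c$, replace
\[
\begin{bmatrix}B&b&b\\c&1&-1\end{bmatrix}\qquad\text{by}\qquad\begin{bmatrix}B&b\\c&1\\c&-1\end{bmatrix}.
\]
\end{itemize}
\end{definition}

In (M2), we denote the last two columns of the left matrix by $u,v$ and its last row by $e$.
Up to equivalence, the result depends only on $u,v,e$: another way of reaching the displayed form only negates and permutes rows and columns of the right matrix.
The transpose of (M2) is also its inverse.

The first lemma shows that being a word matrix can be traced back through moves.

\begin{lemma}\label{lem:words}
Every sign matrix with at most three rows or at most three columns is a word matrix.
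If a move turns $W$ into a word matrix, then $W$ is a word matrix.
\end{lemma}

Some thin matrices cannot be brought down to three rows or columns by moves.
They are accounted for by the following class.

\begin{definition}\label{def:exceptional}
A sign matrix is \textbf{exceptional} if it is equivalent to
$\left[\begin{smallmatrix}C&J\\J&T\end{smallmatrix}\right]$, where
\begin{itemize}
\item[(E1)] the set of columns of $C$ is $\{\alpha,-\alpha,\beta,-\beta\}$, with repetitions allowed, for vectors $\alpha,\beta$ such that $(\alpha_i,\beta_i)$ takes all four values in $\{\pm1\}^2$;
\item[(E2)] $T$ has entries of both signs.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:exceptional}
An exceptional matrix has at least five rows, at least five columns, and linearly dependent columns.
If a move turns $W$ into $W'$, then $W$ is exceptional if and only if $W'$ is.
\end{lemma}

The third lemma is where Truemper's theorem enters.

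\begin{lemma}\label{lem:reduction}
Let $A$ be an almost TU matrix that is not a hole.
Then a sequence of moves turns $2A^{-1}$ into a matrix that is exceptional, has at most three rows, or has at most three columns.
\end{lemma}

Now let $A$ be almost TU of order $n$, and note that $n\ge2$.
Suppose first that $A$ is a hole.
The word $w=1(21)^{n-1}4$ is admissible, since its rungs form a star centered at $a_0$ that covers all vertices except $a_4$.
The edges of $Q$ give the pairs of consecutive rungs, and the edge $a_0a_4$ gives the pair consisting of the first and the last rung.
Thus $A(w)$ and $A$ are both unbalanced holes of order $n$, so they are equivalent.

Otherwise, apply Lemma~\ref{lem:reduction}.
Since $2A^{-1}$ is nonsingular, Lemma~\ref{lem:exceptional} shows that the final matrix is not exceptional.
So it has at most three rows or columns, and Lemma~\ref{lem:words} shows that $2A^{-1}$ is equivalent to some $W(w)$.
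The word $w$ is admissible by Lemma~\ref{lem:det}, and $A$ is equivalent to $A(w)$.
This proves Theorem~\ref{thm:matrix}.

\section{A proof of Lemma~\ref{lem:words}}\label{sec:words}

\begin{claim}\label{claim:closure}
Word matrices are closed under taking nonempty submatrices, duplicating a row or column, and transposing.
\end{claim}
\begin{proof}
For the first two operations, delete letters or repeat a letter in place.
For the third, reverse the word and add $1$ to every letter.
This interchanges even and odd letters and reverses the order of positions, so by~\eqref{eq:W} it transposes the matrix, up to permutations.
\end{proof}

Up to sign, every vector in $\{\pm1\}^3$ occurs as a column in the first three rows of the matrix $W$ in Figure~\ref{fig:example}.
Hence Claim~\ref{claim:closure} gives the first assertion of the lemma.
It also gives the second assertion for (M1) and its transpose.
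Since (M2) and its transpose are inverse to each other, the following claim completes the proof.

\begin{claim}
Applying \textup{(M2)} to a word matrix yields a word matrix.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:vital} and~\eqref{eq:S}, the word matrices are the sign matrices equivalent to $S(L)$ for a vital ladder $L$.
Represent the given matrix in this way.
Let $u=pq$ and $v=p'q'$ be the rungs involved in the move, with $p,p'$ on $P$, and let $e$ be the edge involved.
By symmetry, assume that $e$ lies on $Q$.
Columns $u$ and $v$ of $S(L)$ differ precisely on the edges of the subpaths $P[p,p']$ and $Q[q,q']$.
As (M2) applies, this set of rows is either $\{e\}$ or the complement of $\{e\}$.

Suppose it is the complement.
Then $p$ and $p'$ are the ends of $P$.
After possibly interchanging $u$ and $v$, the vertex $q$ is an end of $Q$ and $e=q'q''$, where $q''$ is the other end.
Replace the rung $u=pq$ by the rung $p'q''$.
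This negates column $u$.
The ladder remains vital, because no linkage uses a rung between two feet.
So we may assume that $u$ and $v$ differ only in row $e$.

Now $p=p'$ and $e=qq'$, so $u,v,e$ form a triangle.
Obtain $L'$ from $L$ by deleting $u$ and $v$, subdividing $e$ with a vertex $z$, and adding the rung $pz$.
The two halves of $e$ have the same entries as $e$ in all remaining old columns, and they have opposite entries in column $pz$.
In all other rows, column $pz$ agrees with $u$ and $v$.
Hence $S(L')$ is the result of (M2).

It remains to show that $L'$ is vital.
A linkage of $L'$ that avoids $z$ would be a linkage of $L$ that avoids $e$, which does not exist.
So every linkage of $L'$ passes through $z$, and it uses two edges at $z$ because $z$ is not a foot.
Replacing these two edges by the edge of the triangle with the same ends gives a linkage of $L$, which must be $(P,Q)$.
Thus the linkage of $L'$ consists of $P$ and the subdivision of $Q$.
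\end{proof}

\section{A proof of Lemma~\ref{lem:exceptional}}\label{sec:exceptional}

Take a matrix in the block form of Definition~\ref{def:exceptional}.
We speak of upper and lower rows and of left and right columns, and we write $(x;y)$ for a column with upper part $x$ and lower part $y$.
The block $C$ has at least four rows and four columns and $T$ is nonempty, which gives the size bounds.
The columns are dependent because
\[
(\alpha;\one)+(-\alpha;\one)=(\beta;\one)+(-\beta;\one).
\]

Restricted to the columns $\alpha,-\alpha,\beta,-\beta$, the rows of $C$ are $\pm(1,-1,1,-1)$ and $\pm(1,-1,-1,1)$, and all four occur.
Hence $C^\top$ also satisfies (E1), and exceptional matrices are closed under transposition.
They are clearly closed under duplicating a column.
It remains to show that they are closed under (M1) and (M2).

Any two of $\alpha,\beta,\one$ agree in at least two positions and differ in at least two positions.
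Consequently, if two columns are equal up to sign outside at most one row, then they are both right columns, or they are both left columns and their upper parts are equal up to sign.

Two left columns agree in the lower rows, and two right columns agree in the upper rows.
So columns that are equal up to sign are identical, and deleting one of them preserves (E1) and (E2).
This settles (M1).

Consider (M2), applied to $u,v,e$.
If $u$ and $v$ are right columns, then they agree in all upper rows, so $e$ is a lower row and the only row in which they differ.
The move then keeps the block form and does not change $C$.
The new column has both signs in the lower rows, so (E2) still holds.

Otherwise, we may assume that $u=(\alpha;\one)$ and $v=(-\alpha;\one)$.
These columns differ in all upper rows, so $e$ is the only row in which they agree.
That is, $e$ is the only lower row.
By (E2), the columns are then, up to sign and repetition, exactly
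\[
(\pm\alpha;1),\qquad(\pm\beta;1),\qquad(\pm\one;1).
\]
Multiply each upper row $i$ by $\alpha_i$, and put $\gamma_i=\alpha_i\beta_i$.
The columns become $(\pm\one;1)$, $(\pm\gamma;1)$, and $(\pm\alpha;1)$.
The pair $(\alpha_i,\gamma_i)$ takes all four values.
After negating the columns $(-\one;1)$, we therefore have the block form again, and now $u$ and $v$ are right columns.
The previous case applies.

\section{A proof of Lemma~\ref{lem:reduction}}\label{sec:reduction}

We state Truemper's theorem, translate it to sign matrices, and then identify its second starting matroid.
The translation is a version of Truemper's correspondence between complement totally unimodular matrices and almost regular matroids~\cite[Chapter~12]{TruemperBook}.
We prove it in the form we need.

\subsection{Truemper's theorem}

A binary matroid $M$ is \emph{almost regular} if it is not regular and its ground set has a partition into nonempty sets $E$ and $V$ such that
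\begin{itemize}
\item[(R1)] $M\backslash e$ is regular for each $e\in E$, and $M/v$ is regular for each $v\in V$;
\item[(R2)] each circuit has an even number of elements in $V$, and each cocircuit has an even number of elements in $E$.
\end{itemize}
A \emph{$\Delta Y$-exchange} in a binary matroid replaces a triangle $\{x,y,z\}$ by a triad $\{x',y',z'\}$.
As in graphs, the new cycles arise from the old ones by substituting $\{y',z'\}$ for $x$, $\{x',z'\}$ for $y$, and $\{x',y'\}$ for $z$, and adding modulo $2$.
A \emph{$Y\Delta$-exchange} is the dual operation, and the two exchanges undo each other.

\begin{theorem}[Truemper~\cite{TruemperVI}; see also {\cite[\S12.4]{TruemperBook}} and~\cite{MOOW}]\label{thm:truemper}
There is a binary matroid $N_{11}$ on eleven elements such that every almost regular matroid can be obtained from the Fano matroid or from $N_{11}$ by series extensions, parallel extensions, $\Delta Y$-exchanges, and $Y\Delta$-exchanges.
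\end{theorem}

\subsection{The matroid of a sign matrix}

Let $W$ be a sign matrix with row set $E$ and column set $V$, and write $W_v$ for column $v$.
The lattice $\Lambda=\Z^E\cup(\Z^E+\frac12\one)$ has determinant $\frac12$.
Let $\M(W)$ be the binary matroid on $E\cup V$ represented in $\Lambda/2\Lambda$ by the vectors $\chi_e$ for $e\in E$ and $\frac12W_v$ for $v\in V$.
These vectors generate $\Lambda$, so $\M(W)$ has rank $|E|$.

For $Y\subseteq V$, let $D(Y)$ be the set of rows with an odd number of negative entries in the columns of $Y$.
The lattice $2\Lambda$ consists of the integer vectors whose coordinates all have the same parity.
It follows that the cycles of $\M(W)$ are precisely the sets
\begin{equation}\label{eq:cycles}
Y\cup D(Y)\quad\text{and}\quad Y\cup(E\setminus D(Y)),\qquad\text{where $Y\subseteq V$ and $|Y|$ is even.}
\end{equation}
In particular, $\M(W)$ and $E$ determine $W$ up to equivalence: after one column $u$ is normalized to $\one$, the cycles with $Y=\{u,x\}$ determine column $x$ up to sign.

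\begin{claim}\label{claim:dual}
We have $\M(W^\top)=\M(W)^*$.
If $W$ is thin and $\M(W)$ is not regular, then $\M(W)$ is almost regular.
\end{claim}
\begin{proof}
Let $N=(J-W)/2$, read modulo $2$.
The cycles of $\M(W)$ are the pairs $(x,y)$ of binary vectors with $\one^\top y=0$ and $x\in\{Ny,Ny+\one\}$.
Those of $\M(W^\top)$ are the pairs $(x',y')$ with $\one^\top x'=0$ and $y'\in\{N^\top x',N^\top x'+\one\}$.
These spaces are orthogonal and have dimensions $|V|$ and $|E|$.
This proves the first statement, which together with~\eqref{eq:cycles} gives (R2).

Let $W$ be thin and $e\in E$.
Any $|E|$ of the representing vectors other than $\chi_e$ include some $k\ge1$ vectors $\frac12W_v$.
Their determinant is $\pm2^{-k}$ times a minor of $W$ of order $k$, so it is $0$ or $\pm\frac12$.
The vectors $\chi_f$ with $f\ne e$, together with one vector $\frac12W_v$, form a basis of $\Lambda$.
In this basis, the vectors other than $\chi_e$ therefore form a TU matrix, which represents $\M(W)\backslash e$ modulo $2$.
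So $\M(W)\backslash e$ is regular.
The other half of (R1) follows by transposition.
\end{proof}

\begin{claim}\label{claim:moves}
If $\M(W)$ is almost regular, then a sequence of moves turns $W$ into a matrix $W'$ that has at most three rows, has at most three columns, or satisfies $\M(W')\cong N_{11}$.
\end{claim}
\begin{proof}
Run the sequence of Theorem~\ref{thm:truemper} backwards.
We show that each step is realized by a move as long as the current matrix has at least four rows and four columns.
This suffices, since such a matrix cannot have the seven-element Fano matroid as its matroid.
By duality, we need only consider the deletion of a parallel element and a $\Delta Y$-exchange.

By~\eqref{eq:cycles}, the only nonempty cycle within $E$ is $E$ itself, and $|E|\ge4$.
Hence a parallel pair consists of two columns that are equal up to sign, and deleting one of them is (M1).
Likewise, a triangle consists of two columns $u,v$ and a row $e$ such that $D(\{u,v\})$ is $\{e\}$ or $E\setminus\{e\}$.
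So we may assume that the matrix has the left form in (M2).

In the right matrix of (M2), call the last column $z$ and the last two rows $e_+$ and $e_-$.
Substitute $\{z,e_-\}$ for $u$, $\{z,e_+\}$ for $v$, and $\{e_+,e_-\}$ for $e$.
The old cycle space is spanned by $E$, the triangle, and the sets $\{u,x\}\cup D(\{u,x\})$ for $x\in V\setminus\{u,v\}$.
The substitution sends these to the new row set, the empty set, and the sets $\{z,x\}\cup D(\{z,x\})$ of the right matrix, respectively.
These images span the cycle space of the right matrix, so (M2) realizes the exchange.
\end{proof}

\subsection{Identifying the second starting matroid}

\begin{claim}\label{claim:N11}
If $\M(W')\cong N_{11}$, then $W'$ is exceptional.
\end{claim}
\begin{proof}
Consider the exceptional matrix
\[
Z=\left[\begin{array}{rrrr|rr}
1&-1&1&-1&1&1\\
1&-1&-1&1&1&1\\
-1&1&1&-1&1&1\\
-1&1&-1&1&1&1\\\hline
1&1&1&1&1&-1
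\end{array}\right],
\]
and group its columns into three consecutive pairs.

We first check that $Z$ is thin.
A minor of order $k$ of a sign matrix is a multiple of $2^{k-1}$.
By Hadamard's inequality, it lies in $\{0,\pm2^{k-1}\}$ if $k\le3$, and also if $k=4$ unless its columns are pairwise orthogonal.
Any four columns of $Z$ include one of the three pairs, and on any four rows the columns of a pair have inner product $\pm2$ or $\pm4$.
Finally, $Z$ has rank $4$, so its minors of order $5$ vanish.

By~\eqref{eq:cycles} and duality, the matroid of a submatrix is a minor of the matroid of the matrix.
Let $Y$ be the submatrix of $Z$ on the first four rows and columns $1,3,5$.
No two rows of $Y$ are equal up to sign, so $\M(Y^\top)$ is a simple binary matroid of rank three on seven elements, that is, the Fano matroid.
Hence $\M(Z)$ is not regular, and it is almost regular by Claim~\ref{claim:dual}.

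Apply Claim~\ref{claim:moves} to $Z$.
By Lemma~\ref{lem:exceptional}, the resulting matrix is exceptional and has at least five rows and columns, so its matroid is $N_{11}$.
An exceptional matrix with eleven rows and columns in total is equivalent to $Z$ or $Z^\top$.
Thus $N_{11}$ is isomorphic to $\M(Z)$ or to its dual.

After possibly transposing $W'$, we may now assume $\M(W')=\M(Z)$.
Let $E$ and $V$ be the row and column sets of $Z$, let $e$ be its last row, and let $E'$ be the row set of $W'$.
Comparing ranks gives $|E'|=5$, so every triangle has exactly one element in $E'$.
Each of the three column pairs of $Z$ forms a triangle with $e$.
If $e\notin E'$, then $|E'\cap V|=3$, which contradicts~\eqref{eq:cycles} because $E'$ is a cycle.
Hence $e\in E'$ and $E'\cap V=\emptyset$.
So $E'=E$, and $W'$ is equivalent to $Z$.
\end{proof}

To finish the proof of Lemma~\ref{lem:reduction}, let $A$ be almost TU and not a hole.
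By minimality, $A$ has no unbalanced hole as a submatrix.
The matrix $W=2A^{-1}$ is thin, the vectors $\frac12W_v$ form a basis of $\Lambda$, and $\chi_e=\sum_vA_{v,e}\cdot\frac12W_v$.
Thus $[\,I\ \ A\,]$ represents $\M(W)$ modulo $2$.
If $\M(W)$ were regular, then some TU matrix would have the same support as $A$ (see~\cite[\S6.6]{Oxley}), and $A$ would be TU by Theorem~\ref{thm:camion}(ii).
So $\M(W)$ is almost regular by Claim~\ref{claim:dual}, and Claims~\ref{claim:moves} and~\ref{claim:N11} give the lemma.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:mixed}}\label{sec:hypergraphs}

Both theorems are consequences of the following lemma.

\begin{lemma}\label{lem:support}
A $\{0,\pm1\}$-matrix is almost TU if and only if either it is an unbalanced hole, or its underlying hypergraph is a vine and it has no unbalanced hole as a submatrix.
\end{lemma}
\begin{proof}
Let $A$ be almost TU.
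If some column has at least four nonzero entries, then the underlying hypergraph is a vine by Theorem~\ref{thm:matrix}, and $A$ contains no unbalanced hole by minimality.
Otherwise, Lemma~\ref{lem:thin} shows that each column, and hence each row, has exactly two nonzero entries.
Then $A$ is a direct sum of holes.
These are unbalanced because $A$ is nonsingular, and by minimality there is only one.

Conversely, let $B$ have the vine $H(w)$ as its underlying hypergraph and contain no unbalanced hole.
The almost TU matrix $A(w)$ has the same support and also contains no unbalanced hole.
By Theorem~\ref{thm:camion}(ii), $B$ is equivalent to $A(w)$ and hence almost TU.
\end{proof}

A non-unimodular mixed hypergraph has an almost TU submatrix.
By Lemma~\ref{lem:support}, this submatrix is a mixed odd cycle or is supported on a vine.
Conversely, a mixed odd cycle is not unimodular, and a submatrix supported on a vine either contains a mixed odd cycle or is almost TU.
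This proves Theorem~\ref{thm:mixed}.
Theorem~\ref{thm:main} is the special case of Theorem~\ref{thm:mixed} and Lemma~\ref{lem:support} for $\{0,1\}$-matrices.

The proof also gives a simple test for minimality: a vine $H(w)$ has no odd cycle exactly when $A(w)$ can be made nonnegative by negating rows and columns.

\section{Proofs of the consequences}\label{sec:consequences}

\subsection{A proof of Proposition~\ref{prop:laminar}}

We use the splitting operation of~\cite{CNP}.
It replaces a column $\chi_x-\chi_y$ of a square matrix $A$ by the columns $\chi_x+\chi_z$ and $\chi_y+\chi_z$, where $z$ is a new row.
Call the result $A'$.
Up to sign, the minors of $A'$ that use $z$ and both new columns are the minors of $A$ that use the old column.
Expanding along rows and columns with at most one nonzero entry shows that every other nonzero minor of $A'$ is, up to sign, a possibly empty minor of $A$ that avoids the old column.
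Hence $A'$ is almost TU if and only if $A$ is.

Let $H(w)$ be a laminar vine.
As $A(w)$ has no unbalanced hole of order two, any two columns with nested supports agree up to sign on the smaller support.
Negate rows so that one column for each maximal large hyperedge is nonnegative.
After negating columns, each column is then nonnegative or of the form $\chi_x-\chi_y$.
Splitting the latter columns gives a minimal non-unimodular laminar hypergraph with a large hyperedge.
By Theorem~\ref{thm:CNP}, it is a tree house or an avocado.

Conversely, suppose that subdividing some edges of $H$ once gives a tree house or an avocado.
Sign these edges as $\chi_x-\chi_y$.
The resulting matrix is almost TU by the first paragraph, so $H$ is a vine by Lemma~\ref{lem:support}.

\subsection{A proof of Proposition~\ref{prop:two}}

Let $m=2k$ and
\[
w=13\,(016767\;214343)^{k-1}\,016767\;2143\;46.
\]
The letters $1$ give a path of rungs $r_i=z_{i-1}z_i$ for $1\le i\le m+1$, where $z_0=a_0$ and $z_1=a_2$.
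The first letter $3$ gives the rung $p=a_4z_1$.
The other rungs are pendant: there are two of them, $u_i$ and then $u_i'$, at $z_i$ for $2\le i\le m$, and one, $u_{m+1}$, at $z_{m+1}$.
This tree covers every vertex except $a_6$, so $w$ is admissible.

The hyperedges of $H(w)$ of size two are $\{r_i,r_{i+1}\}$ for $1\le i\le m$, $\{u_i,u_i'\}$ for $2\le i\le m$, $\{u_m',r_{m+1}\}$, and $\{r_{m+1},u_{m+1}\}$.
With $u_0'=u_1'=p$, the remaining hyperedges are
\[
h_i=\{u_i',r_{i+1},r_{i+2},u_{i+2}\}\qquad(0\le i\le m-1).
\]
Those with even index are pairwise disjoint, as are those with odd index.

Orient $r_i$ towards $z_i$, $p$ towards $z_1$, and, for $i\ge2$, $u_i'$ towards $z_i$ and $u_i$ away from $z_i$.
By~\eqref{eq:flow}, each column of $A(w)$ is a flow on the tree, and reorienting rungs negates rows.
Every hyperedge other than $h_0$ comes from (V1) and is a directed path.
The column of $h_0$ is, up to sign, the flow from $a_0$ and $a_4$ to $a_2$ and the leaf of $u_2$, and this flow also follows the orientation.
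So $A(w)$ is equivalent to a nonnegative matrix, and $H(w)$ is minimal non-unimodular.

\subsection{A proof of Corollary~\ref{cor:structure}}

Part (iii) holds because there are $8^{2n}$ words of length $2n$.
Since $A^\top$ is also almost TU, it suffices to prove the statements about rows in (i) and (ii).
Both are invariant under equivalence, so let $A=A(w)$.

Let $j$ be the first odd letter of $w$.
The rows of $W(w)$ for earlier letters consist of ones, whatever these letters are.
We may therefore replace all earlier letters by $j+3$.
This does not change $W(w)$, so $w$ stays admissible by Lemma~\ref{lem:det}.
Now the first rung $r_0$ joins the feet $a_{j-1}$ and $a_{j+1}$.

\medskip\noindent\emph{Part (i).}
Let $\Gamma$ arise from the scaffold by identifying $a_{j-1}$ with $a_{j+1}$ and $a_{j+3}$ with $a_{j+5}$.
On vectors with coordinate sum zero, this identification induces a surjection whose kernel is spanned by $\partial r_0$ and $\tau$.
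By the proof of Lemma~\ref{lem:det}, the vectors $\partial v$ and $\tau$ form a basis of its domain.
Hence the rungs other than $r_0$ form a spanning tree of $\Gamma$.
In $\Gamma$, equation~\eqref{eq:flow} reads $\partial f=\sum_{v\ne r_0}A_{v,f}\,\partial v$.
So $A$ without row $r_0$ is the network matrix of the pole edges with respect to this tree.

\medskip\noindent\emph{Part (ii).}
Let $F$ be the forest of rungs and $r$ a rung.
Let $X$ be a union of components of $F-r$ that contains exactly one end of $r$ and has $\tau(X)$ even.
Summing~\eqref{eq:flow} over $X$ modulo $2$ shows that the support of row $r$ is the set of pole edges leaving $X$.
If $X$ is a single vertex that is not a foot, or if $X$ consists of two feet, then at most two pole edges leave $X$.
In that case row $r$ has exactly two nonzero entries by Lemma~\ref{lem:thin}, and we call $r$ \emph{good}.
In particular, the rung at a leaf that is not a foot is good.

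Let $K'$ be the component of $F$ with exactly one foot $a$, and let $K$ be the other component.
Suppose first that $K'=\{a\}$.
Then $K$ has $n\ge2$ rungs, so it has two leaves on different rungs.
A vertex that equals two feet lies on every rung and is not a leaf.
So if a leaf $x$ is a foot, then $X=\{x,a\}$ shows that its rung is good.
This gives two good rungs.

Now suppose that $K'$ contains a rung.
Both components then meet $P$ and $Q$, so the four feet are distinct.
The component $K'$ has a leaf that is not a foot, which gives one good rung.
If $K$ has such a leaf too, we are done.
Otherwise all leaves of $K$ are feet.
Two of the three feet in $K$ are joined by $r_0$, and they cannot both be leaves.
Hence $K$ is a path that starts with $r_0$.
Taking $X$ to be the ends of $r_0$ shows that the second rung of this path is good.

\section{Future directions}\label{sec:future}

Truemper's theorem is the only deep ingredient in our proof.
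A direct proof of Theorem~\ref{thm:matrix} would be of interest.
A first step would be an independent proof of Corollary~\ref{cor:structure}(ii), since pivoting in a row with two nonzero entries offers a natural induction.

Different words can give equivalent matrices, so the bound in Corollary~\ref{cor:structure}(iii) is crude.
We do not know a normal form for admissible words, nor the exact growth rate of the number of almost TU matrices.

Finally, the problem raised in~\cite{CNP} of describing hypergraphs with bounded subdeterminants is not addressed by our results.
With the minimal obstructions known, one can ask how odd cycles and vines may overlap in a hypergraph all of whose subdeterminants have absolute value at most two.

\end{document}
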